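# A Superquadratic Lower Bound for Robust Sparse Mean Estimation under Bounded Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust sparse mean estimation asks for the $k$-sparse mean of a distribution on $\mathbb R^d$ when an $\epsilon$ fraction of the data is corrupted. If the covariance is bounded, the optimal error is of order $\sqrt\epsilon$. It can be reached in polynomial time with $O(k^2\log d/\epsilon)$ samples, provided that every coordinate also has a bounded fourth moment. In this paper, we show that statistical query algorithms cannot do without this extra assumption. Under bounded covariance alone, every such algorithm with polynomially many queries needs the accuracy of $k^{5/2-o(1)}/\epsilon$ samples, even when $\epsilon$ is a small constant and $d$ is polynomial in $k$. The exponent stays above $2$ if the coordinates have bounded $p$-th moments for some $p<8/3$, or fourth moments bounded by any fixed positive power of $k$. We also show that the quadratic rate is recovered when the mixed fourth moments of distinct coordinates are bounded.

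*Key words:* Robust statistics, Sparse mean estimation, Heavy tails, Statistical queries

## 1 Introduction

The Robust Sparse Mean Estimation (RSME) problem concerns a distribution $P$ on $\mathbb R^d$ whose mean $\mu$ has at most $k$ non-zero entries and whose covariance satisfies $\Sigma\preceq I_d$. Formally, given samples of which an $\epsilon$ fraction is corrupted, the problem is to
$$\text{find }\hat\mu\in\mathbb R^d\quad\text{s.t. }\|\hat\mu-\mu\|_2\le C\sqrt\epsilon. \tag{RSME}$$
Here $C$ is a constant. The order $\sqrt\epsilon$ is the best possible, even in one dimension with unlimited data. Bounded covariance is the standard way to model heavy tails, and sparsity allows the sample size to grow only logarithmically with $d$.

If running time is ignored, $O(k\log d/\epsilon)$ samples suffice for RSME [4, 16]. If sparsity is ignored, polynomial-time algorithms succeed with $O(d/\epsilon)$ samples [7]. Neither result needs any moment beyond the second.

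Less is known about algorithms that are both efficient and able to exploit sparsity. There is evidence that they need about $k^2$ samples, already for Gaussian data [2, 8]. Diakonikolas, Kane, Lee, and Pensia [6] matched this dependence on $k$ for heavy-tailed data, with a polynomial-time algorithm that uses $O(k^2\log d/\epsilon)$ samples. Their theorem assumes in addition that
$$\mathbb E_P(X_j-\mu_j)^4=O(1)\quad\text{for all } j\in[d]. \tag{1}$$
The recent faster algorithms of [11] also assume (1). To our knowledge, it has remained open whether the quadratic rate holds under bounded covariance alone.

**Our contributions.** We answer this question in the negative for statistical query (SQ) algorithms, the model in which the quadratic barrier was first established [8].

*A Lower Bound with Exponent 5/2.* For every $\alpha<5/2$, no SQ algorithm solves RSME with polynomially many queries at the accuracy of $k^\alpha/\epsilon$ samples (Theorem 1). This holds for every constant $C$, for every sufficiently small $\epsilon$, including constant $\epsilon$, and for outliers drawn independently from a fixed distribution. Thus heavy tails have a polynomial computational cost on top of the known cost of outliers. To our knowledge, this is the first lower bound at error $O(\sqrt\epsilon)$ that is superquadratic in $k$.

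*The Role of Higher Moments.* Suppose that $\epsilon$ is a small constant. If all coordinates have bounded $p$-th moments with $2<p<8/3$, we obtain the exponent $5p/(4p-4)>2$. If the right-hand side of (1) is relaxed to $k^\nu$ with $0<\nu\le1$, we obtain the exponent $2+\nu/2$ (Theorem 2). In the other direction, a short argument shows that it suffices to bound $\mathbb E(X_j-\mu_j)^2(X_{j'}-\mu_{j'})^2$ for $j\ne j'$ (Proposition 5). The difficulty therefore comes from coordinates that are large on the same samples.

**Organization of this paper.** Section 2 reviews earlier work. Section 3 states the lower bounds and constructs the hard instances. Section 4 gives the upper bound under mixed moments. The longer proofs are in Appendices A and B.

**Notation.** **Sets, vectors, and matrices:** We write $[d]:=\{1,\dots,d\}$. A vector is *$k$-sparse* if it has at most $k$ non-zero entries. For a matrix $W$, we set $\|W\|_1:=\sum_{j,j'}|W_{jj'}|$.

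**Statistical queries:** An SQ algorithm [12] accesses a distribution $D$ on $\mathbb R^d$ only through an oracle. Given a measurable $f:\mathbb R^d\to[0,1]$ with $\theta:=\mathbb E_Df$, the oracle $\mathrm{VSTAT}(m)$ of [10] may return any number within
$$\max\Big\{1/m,\ \sqrt{\theta(1-\theta)/m}\Big\}$$
of $\theta$. We call such an answer *valid*. This is the typical accuracy of an average over $m$ samples. The algorithm may be adaptive and randomized, and its computation between queries is unrestricted.

## 2 Related work

We first review algorithms. For Gaussian data, [1] obtained a sample size of order $k^2\log d$ by using the semidefinite relaxation of sparse PCA from [3]. The authors of [6] extended this method to heavy tails by clipping the coordinates. They observed that clipping can increase the covariance, and they used (1) to control this effect. This shows why their method needs (1), but it does not rule out other methods. Sum-of-squares algorithms reach smaller errors under certifiably bounded higher moments [5]. The estimator of [14] needs a number of samples that is nearly linear in $k$, under a third-moment bound and a lower bound on the non-zero entries of $\mu$.

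We next review lower bounds, which fall into two categories. Firstly, the quadratic barrier for Gaussian data was proved for SQ algorithms in [8], and by reduction from a variant of planted clique in [2]. Secondly, superquadratic SQ bounds are known when the requested error is $o(\sqrt\epsilon)$, both for sparse means [5] and for sparse regression [13]. The mean estimation instances in both categories are light-tailed, so the algorithm of [6] solves them to error $O(\sqrt\epsilon)$ at the quadratic rate.

Several of our ingredients are standard. We cancel the mean by an unbalanced mixture, as in [2, 8], and we pass from correlations to queries by the average-correlation argument of [10]. Our coordinates are indexed by partial assignments, in the spirit of [9]. The new ingredient is the gadget of Section 3.2, which determines which coordinates are large on a given sample.

## 3 A lower bound for RSME

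In this section, we state our lower bounds and describe the hard instances. We work in Huber's contamination model, in which the adversary does not see the clean samples.

**Model 1.** *The clean distribution $P$ on $\mathbb R^d$ has a $k$-sparse mean $\mu$ and covariance $\Sigma\preceq I_d$. The algorithm accesses $D=(1-\epsilon)P+\epsilon P'$, where $P'$ is arbitrary.*

We first explain the idea informally. Outliers that cancel the mean leave a correlation of order $1/k$ between coordinates in the support of $\mu$. Under (1), the products $X_jX_{j'}$ have bounded variance, so about $k^2\log d$ samples reveal this correlation.

Without (1), there can be rare samples on which many support coordinates are large at once, with random signs. These samples make the products very noisy. This alone does not give hardness, because an algorithm that recognizes the rare samples can discard them. Moreover, polynomially many queries allow it to guess $O(\log d)$ bits about the instance, such as a few support coordinates.

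We therefore let the rare samples depend on a secret key with many more than $\log d$ bits. Each support coordinate stores a small part of the key. This part determines when the coordinate is large, but it does not determine whether many other coordinates are large too.

### 3.1 Hardness guarantees

We call a class of instances of Model 1 *$(C,L,m)$-hard* if the following holds. For every algorithm making at most $d^L$ queries to $\mathrm{VSTAT}(m)$, there are an instance in the class and an oracle with valid answers for which
$$\mathbb P\big(\|\hat\mu-\mu\|_2\le C\sqrt\epsilon\big)\le 1/10.$$
Throughout, we set $\epsilon_0:=(25C)^{-2}$.

**Theorem 1.** *Let $C,L\ge1$ and $0<\alpha<5/2$. There is a constant $K$ such that, for every sufficiently large $k$, there is a dimension $d\le k^K$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, the instances of Model 1 are $(C,L,k^\alpha/\epsilon)$-hard. This remains true if we also require $\mathbb E_P(X_j-\mu_j)^4\le k/\epsilon$ for all $j$.*

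The next theorem covers two natural relaxations of (1).

**Theorem 2.** *Let $C,L\ge1$ and $\epsilon=\epsilon_0$. Consider either of the following classes of instances of Model 1, together with an exponent $\alpha>0$.*

1. *Those with $\mathbb E_P|X_j-\mu_j|^p\le1$ for all $j$, where $2<p<8/3$ and $\alpha<5p/(4p-4)$.*
2. *Those with $\mathbb E_P(X_j-\mu_j)^4\le k^\nu$ for all $j$, where $0<\nu\le1$ and $\alpha<2+\nu/2$.*

*There is a constant $K$ such that, for every sufficiently large $k$, the class is $(C,L,k^\alpha)$-hard in some dimension $d\le k^K$.*

Both theorems follow from the more general Theorem 6 in Appendix A.

**Remark.** In this remark, we explain the order of the quantifiers. An algorithm with polynomially many queries has a fixed exponent $L$. Theorem 1 defeats it on instances with $\log d=O(\log k)$. Hence no such algorithm solves RSME with $\mathrm{VSTAT}(k^\alpha\,\mathrm{polylog}(d)/\epsilon)$ for any $\alpha<5/2$. The constant $K$ grows quickly with $L$ and with $1/(5/2-\alpha)$. The theorems are unconditional, but they concern SQ algorithms only.

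### 3.2 A gadget on the projective plane

Let $q\ge5$ be a prime, and let $g:=q^2+q+1$. The projective plane of order $q$ has $g$ points and $g$ lines. Each line contains $q+1$ points, each point lies on $q+1$ lines, and two distinct lines meet in exactly one point.

Let $T_0$ be a positive integer and let $T:=qgT_0$. The elements of $[T]$ are called *types*. An *address* is a subset of $[T]$ of size $q^2T_0$. Let $N$ be the number of addresses. Each type belongs to exactly $H:=Nq/g\le N/q$ of them. A *key* is a map $u$ from the addresses to $[q]$.

A random *cell* consists of the following independent objects:

- A map $V$ from $[T]$ to the set of lines together with a symbol $\bot$. It is uniform among the maps that send exactly $T_0$ types to each line.
- For each point $z$, a uniform *guess* $c_z\in[q]$.

The address of the point $z$ is
$$A_z:=\{t\in[T]:V(t)\text{ is a line that does not contain }z\}.$$
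Given a key $u$, we make three definitions:

- The point $z$ is *hit* if $c_z=u(A_z)$.
- The type $t$ is *active* if $V(t)$ is a line and no point outside this line is hit.
- The cell is *marked* if exactly one point is hit.

If $z$ lies outside the line $V(t)$, then $t\in A_z$. Hence the activity of $t$ depends on $u$ only through its values on the $H$ addresses that contain $t$. We call this restriction of $u$ the *table* of $t$.

Our first proposition describes a cell under one key.

**Proposition 3.** *Fix any key, and let $\zeta_1:=\frac gq(1-\frac1q)^{g-1}$ and $\pi_1:=\frac{q+1}{qg}$.*

1. *A cell is marked with probability $\zeta_1$. Each type is active with probability $\frac1q(1-\frac1q)^{q^2}\le4\zeta_1/q^2$.*
2. *Conditioned on the cell being marked, the active types form a uniformly random subset of $[T]$ of size $\pi_1T$. Moreover, $\frac1{2q^2}\le\pi_1\le\frac1{q^2}$.*

*Proof.* Given $V$, the points are hit independently with probability $1/q$. So the set of hit points is independent of $V$, and it is a singleton with probability $\zeta_1$. A type is sent to a line with probability $1/q$, and $q^2$ points lie outside that line. This gives the probability of being active. Its ratio to $\zeta_1$ is $\frac1g(1-\frac1q)^{-q}\le4/q^2$.

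If $z$ is the only hit point, the active types are the $(q+1)T_0$ types sent to lines through $z$. This set is uniform because $V$ is. The bounds on $\pi_1$ follow from $q(q+1)\le g\le2q(q+1)$. ∎

Suppose now that two types with distinct lines are both active. Then either no point is hit, or only the intersection of their lines is hit. In the first case every type with a line is active. In the second, only about a $1/q$ fraction of these types are. Neither of the two tables contains the address that decides between the cases.

The next proposition turns this observation into a bound. Let $\operatorname{agr}(u,u')$ be the fraction of addresses on which two keys agree.

**Proposition 4.** *Let $u,u'$ be keys and let $t\ne t'$ be types. Condition on the cell being marked under $u$. The probability that it is marked under $u'$, and that $t$ and $t'$ are active under both keys, is at most*
$$q^{-5}\big(1+2q\operatorname{agr}(u,u')\big).$$

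*Proof.* Let $z$ be the point hit under $u$. As in the previous proof, $V$ is uniform and independent of $z$. The event requires $V(t)$ and $V(t')$ to be lines through $z$.

They are the same line through $z$ with probability $\pi_1\frac{T_0-1}{T-1}\le q^{-5}$.

They are distinct lines through $z$ with probability at most $\pi_1^2\le q^{-4}$. In this case, the point hit under $u'$ must also lie on both lines, so it equals $z$. Therefore $u'(A_z)=c_z=u(A_z)$. Given $z$, $V(t)$, and $V(t')$, the address $A_z$ is uniform among the addresses that avoid $t$ and $t'$, by the symmetry of the remaining types. There are at least $N-2H\ge N/2$ such addresses. Hence $u'(A_z)=u(A_z)$ with conditional probability at most $2\operatorname{agr}(u,u')$. ∎

### 3.3 The hard instances

The gadget has constant size, and we amplify it by taking products. The construction depends on an integer $r$, vectors $t^1,\dots,t^k\in[T]^r$, an amplitude $\tau>0$, and a bias $\beta\in(0,1]$. These are chosen in Appendix A.1.

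A *block* is a sequence of $r$ independent cells. From now on $u=(u_1,\dots,u_r)$ denotes a sequence of keys, where $u_i$ is used in cell $i$. A block is *marked* under $u$ if all its cells are marked. A vector $t\in[T]^r$ is *active* if $t_i$ is active in cell $i$ for every $i$. We set
$$Q:=q^r,\qquad \pi:=\pi_1^r,\qquad B:=q^{Hr},\qquad M:=\lceil\zeta_1^{-r}\rceil .$$

A *coordinate* is a triple $j=(s,F,e)$. Here $s\in[k]$, $F$ is one of the $B$ possible sequences of tables for the types $t^s_1,\dots,t^s_r$, and $e\in[B]$ is a copy index. Thus $d=kB^2$. For a block $\omega$, let $I_j(\omega)\in\{0,1\}$ indicate that $t^s$ is active according to the tables $F$. The functions $I_j$ do not depend on any secret.

An instance is indexed by a *secret* $w=(u,e_1,\dots,e_k)$ with $e_s\in[B]$. Its support is
$$S_w:=\{(s,F_s,e_s):s\in[k]\},$$
where $F_s$ is the sequence of tables of $t^s$ under $u$. For $j=(s,F_s,e_s)\in S_w$, we have $I_j(\omega)=1$ exactly when $t^s$ is active under $u$.

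---

**Algorithm 1** Sampler for the vector $Y$

**Input:** A secret $w$ and a number $\xi\in[-1,1]$

1. Draw independent blocks $\omega^1,\dots,\omega^M$.
2. Let $l_u$ be the index of the first block marked under $u$, with $l_u:=0$ if there is none.
3. Given the blocks, draw independent signs $\sigma_{jl}\in\{\pm1\}$ for all coordinates $j$ and all $l\in[M]$. The mean of $\sigma_{jl}$ is $\xi\beta I_j(\omega^l)$ if $j\in S_w$ and $l=l_u$. Otherwise it is zero.
4. **Return** $Y$, where $Y_j:=\tau\sum_{l=1}^M\sigma_{jl}I_j(\omega^l)$.

---

Let $\rho:=\epsilon/\epsilon_0\le1$. The observed distribution $D_w$ is the law of the following vector $X$. With probability $1-\rho$, set $X=0$. Otherwise, draw
$$\xi=\begin{cases}\epsilon_0&\text{with probability }1/(1+\epsilon_0),\\ -1&\text{with probability }\epsilon_0/(1+\epsilon_0),\end{cases}$$
run Algorithm 1, and set $X=Y/(3\sqrt\rho)$. Note that $\mathbb E\xi=0$.

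The outliers are the samples for which $\xi=-1$ is drawn. They have probability $\epsilon/(1+\epsilon_0)\le\epsilon$. The clean distribution $P_w$ is the law of $X$ conditioned on not being an outlier. Hence $D_w=(1-\epsilon)P_w+\epsilon P'$ for some distribution $P'$.

**Remark.** In this remark, we indicate where the exponent comes from, ignoring small powers of $k$. For Theorem 1 we take $Q\approx\tau\approx\sqrt k$ and $\beta\approx1$. Two support coordinates are both active in a marked block with probability about $Q^{-4}\approx k^{-2}$. So an algorithm that could recognize marked blocks would need only about $k^2$ samples. However, two random keys agree on about a $1/q$ fraction of the addresses. Proposition 4 then gains another factor $1/q$ in each cell, which gives $Q^{-5}\approx k^{-5/2}$.

## 4 An upper bound under mixed fourth moments

In this section, we show that dependence between the large coordinates is necessary for our lower bound. We follow the averaging and clipping scheme of [6]. The result holds even if an adversary inspects the $n$ samples and replaces any $\epsilon n$ of them.

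**Proposition 5.** *Let $\epsilon\le1/200$ and $d\ge2$. Suppose that $P$ has a $k$-sparse mean $\mu$ and covariance $\Sigma\preceq I_d$, and that*
$$\mathbb E_P(X_j-\mu_j)^2(X_{j'}-\mu_{j'})^2\le\kappa\quad\text{for all }j\ne j'.$$
*Given $k$, $\epsilon$, $\kappa$, and $n=O((\kappa+1/\epsilon)k^2\log d)$ corrupted samples, a polynomial-time algorithm achieves error $O(\sqrt\epsilon)$ with probability at least $9/10$.*

**Remark.** In this remark, we compare the upper and lower bounds. If the coordinates are pairwise independent, we can take $\kappa=1$, so the quadratic rate holds with no moment beyond the second. For the class with fourth moments at most $k/\epsilon$, Theorem 1 gives the exponent $5/2$ and Proposition 5 gives the exponent $3$. For the second class in Theorem 2, the two exponents are $2+\nu/2$ and $2+\nu$. We do not close these gaps, and we do not prove an upper bound for the full class of Model 1.

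## A Proofs in Section 3

In this section, we prove the following statement and deduce Theorems 1 and 2 from it.

**Theorem 6.** *Let $C,L\ge1$ and $\eta>0$. Let $a,b,\alpha$ satisfy*
$$0<b<a,\qquad 2a-b<1/2,\qquad 0<\alpha<2+4b-3a.$$
*There is a constant $K$ such that, for every sufficiently large $k$, there is a dimension $d\le k^K$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, the instances of Model 1 that satisfy*
$$\mathbb E_P|X_j-\mu_j|^p\le(\epsilon_0/\epsilon)^{p/2-1}\,k^{pb-2a+\eta}\quad\text{for all }j\in[d],\ p\in[2,4] \tag{2}$$
*are $(C,L,k^\alpha/\epsilon)$-hard.*

The hypotheses imply $a<1/2$ and $\alpha<5/2$. In the proof, $k$ is large in terms of $C,L,\eta,a,b,\alpha$, and never in terms of $\epsilon$.

### A.1 Choice of parameters

Fix an integer $h\ge\max\{24L+16,\ 3/a\}$ so large that $\delta:=1/h$ satisfies
$$\delta\le a-b,\qquad 2a-b+2\delta\le\tfrac12,\qquad 3\delta\le\eta,\qquad \alpha+12\delta\le2+4b-3a. \tag{3}$$
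Then fix a prime $q$ with
$$1+2h\log_2q\le q^\delta, \tag{4}$$
and let $T_0:=q^{h^2}$. These constants, and hence $T$, $N$, and $H$, do not depend on $k$. Finally, set
$$r:=\lfloor a\log_qk\rfloor,\qquad \tau:=k^b,\qquad \beta:=\frac1{\epsilon_0\tau\pi\sqrt k}.$$

We record some consequences. We have $k^a/q<Q\le k^a$, and (4) gives $4^r\le Q^\delta\le k^{\delta/2}$. By Proposition 3, $\pi\ge2^{-r}Q^{-2}\ge k^{-2a-\delta}$. Therefore, for large $k$,
$$\beta\le k^{2a-b-1/2+2\delta}\le1. \tag{5}$$

Let $\phi:=M\cdot\mathbb P(I_j(\omega)=1)$ for a random block $\omega$. Every table extends to a key, so by Proposition 3 the number $\phi$ does not depend on $j$. Since $M\zeta_1^r\le2$,
$$\phi\le2\cdot4^rQ^{-2}\le k^{-2a+2\delta},\qquad\text{and so}\qquad \phi\le\tau^2\phi\le1. \tag{6}$$

Also $H=\binom{T-1}{q^2T_0-1}\ge h\ge3/a$ and $B=Q^H$. Hence
$$B\ge k^2,\qquad d=kB^2\le\min\{B^3,\ k^{1+H}\}, \tag{7}$$
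and we take $K:=1+H$.

It remains to choose $t^1,\dots,t^k$. For $t,t'\in[T]^r$, let $\Gamma(t,t')$ be the probability that both vectors are active in a block conditioned on being marked. By Proposition 3, it does not depend on $u$.

**Lemma 7.** *For large $k$, there are $t^1,\dots,t^k\in[T]^r$ such that:*

1. *any two of them agree in at most $\delta r$ positions;*
2. *$\sum_{s'\ne s}\Gamma(t^s,t^{s'})\le8k\pi^2$ for every $s\in[k]$.*

*Proof.* Draw $2k$ independent uniform vectors from $[T]^r$. Two of them agree in more than $\delta r$ positions with probability at most $2^rT^{-\delta r}\le Q^{1-h}$. Since $a(h-1)>5/2$, a union bound shows that part 1 holds for all pairs with probability $1-o(1)$.

In a marked block, exactly a $\pi$ fraction of $[T]^r$ is active. So $\Gamma$ has mean $\pi^2$ on two independent uniform vectors. By Markov's inequality, with probability at least $1/2$ its sum over all ordered pairs of distinct indices is at most $8k^2\pi^2$.

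Fix an outcome with both properties. At most $k$ indices have a row sum above $8k\pi^2$. We keep $k$ of the others. ∎

### A.2 Moments of the clean distribution

We now check that the construction gives instances of Model 1.

**Lemma 8.** *For every secret $w$, the distribution $P_w$ has covariance at most $I_d$ and satisfies (2). Its mean $\mu_w$ has support $S_w$, and $\|\mu_w\|_2>2C\sqrt\epsilon$.*

*Proof.* Let $Y$ be the output of Algorithm 1 with $\xi=\epsilon_0$. Let $\zeta:=\mathbb P(l_u\ne0)$. Since $M\zeta_1^r\ge1$, we have $\zeta\ge1-1/e\ge1/2$. Given $l_u\ne0$, the block $\omega^{l_u}$ has the law of a block conditioned on being marked.

Given the blocks, the signs are independent. They have mean zero unless $j\in S_w$ and $l=l_u$. It follows that $\mathbb EY_j=0$ for $j\notin S_w$, and that
$$\mathbb EY_j=\zeta\tau\epsilon_0\beta\pi=\zeta/\sqrt k\quad\text{for }j\in S_w.$$

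For the same reason, products of signs from different blocks have mean zero. Hence $\mathbb EY_j^2=\tau^2\phi\le1$ for all $j$. For $j\ne j'$, we have $\mathbb EY_jY_{j'}=0$ unless both coordinates lie in $S_w$. If they do, and their first components are $s$ and $s'$, then
$$\mathbb EY_jY_{j'}=\zeta(\tau\epsilon_0\beta)^2\,\Gamma(t^s,t^{s'})=\frac{\zeta\,\Gamma(t^s,t^{s'})}{k\pi^2}.$$
By Lemma 7, every absolute row sum of $\mathbb EYY^\top$ is at most $9$. So $\mathbb EYY^\top\preceq9I_d$.

Under $P_w$, the vector $X$ equals $Y/(3\sqrt\rho)$ with probability
$$\rho':=\frac{\rho}{1+\epsilon_0-\epsilon}\in[\rho/2,\rho],$$
and it is zero otherwise. Therefore $\mathbb EXX^\top\preceq I_d$, which bounds the covariance. Moreover,
$$\|\mu_w\|_2=\frac{\rho'\zeta}{3\sqrt\rho}\ge\frac{\sqrt\rho}{12}=\frac{25}{12}C\sqrt\epsilon .$$

Finally, we prove (2). Given the blocks, at most one sign in $Y_j$ is biased, and the sum of the other terms is symmetric. So $|Y_j|$ has the same law as when all signs are unbiased. This gives $\mathbb E(Y_j/\tau)^4\le\phi+3\phi^2\le4\phi$. Since $Y_j/\tau$ is an integer, we also have $\mathbb E|Y_j/\tau|^p\le4\phi$ for $p\in[2,4]$. Hence
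$$\mathbb E|X_j-(\mu_w)_j|^p\le2^p\,\mathbb E|X_j|^p\le4(2/3)^p\rho^{1-p/2}\tau^p\phi\le\rho^{1-p/2}k^{pb-2a+3\delta}$$
for large $k$, by (6). Since $3\delta\le\eta$, this proves (2). ∎

### A.3 Correlation between two instances

We view $X$ as a function of an *extended sample*. This consists of a flag $Z\sim\mathrm{Bernoulli}(\rho)$, the blocks, and the signs, and we have $X=ZY/(3\sqrt\rho)$. When $Z=0$, we draw the blocks as usual and take all signs unbiased.

Let $D_0$ be the law of the extended sample when all signs are unbiased, whatever the flag. It does not depend on $w$. We write $\mathbb E_0$ for expectation under $D_0$, and $R_w$ for the density of the extended sample of $D_w$ with respect to $D_0$. Define
$$\chi(w,w'):=\mathbb E_0[(R_w-1)(R_{w'}-1)],\qquad m:=k^\alpha/\epsilon.$$

Let $u,u'$ be the key sequences of $w,w'$. We call the pair $(w,w')$ *good* if
$$|S_w\cap S_{w'}|\le h\qquad\text{and}\qquad\frac1r\sum_{i=1}^r\operatorname{agr}(u_i,u_i')\le\frac{h\log_2q}{q}.$$

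**Lemma 9.** *For all secrets, $0\le\chi(w,w')\le2\rho\cdot2^{|S_w\cap S_{w'}|}$. If $(w,w')$ is good and $k$ is large, then $\chi(w,w')\le1/(4m)$.*

*Proof.* For a set $J$ of coordinates, write $I_J:=\prod_{j\in J}I_j$. When $Z=1$ and $l_u=l\ne0$, we have
$$R_w=\mathbb E_\xi\prod_{j\in S_w}\big(1+\xi\beta I_j(\omega^l)\sigma_{jl}\big).$$
Otherwise $R_w=1$. Expanding the product and using $\mathbb E\xi=0$, we obtain
$$R_w-1=Z\sum_{l=1}^M\mathbf 1\{l_u=l\}\sum_{\substack{J\subseteq S_w\\|J|\ge2}}\mathbb E[\xi^{|J|}]\,\beta^{|J|}\,I_J(\omega^l)\prod_{j\in J}\sigma_{jl}.$$
Under $D_0$, the sign products for distinct pairs $(J,l)$ are orthonormal. They are also independent of $Z$ and the blocks. Hence
$$\chi(w,w')=\rho\sum_{\substack{J\subseteq S_w\cap S_{w'}\\|J|\ge2}}\big(\mathbb E[\xi^{|J|}]\big)^2\beta^{2|J|}\sum_{l=1}^M\mathbb P\big(l_u=l_{u'}=l,\ I_J(\omega^l)=1\big)\ \ge0 .$$
For a random block $\omega$, define
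$$\Delta_J:=\mathbb P\big(\omega\text{ is marked under }u',\ I_J(\omega)=1\ \big|\ \omega\text{ is marked under }u\big).$$
Each term of the inner sum is at most $\zeta_1^r\Delta_J$. Since $M\zeta_1^r\le2$, $|\xi|\le1$, and $\beta\le1$,
$$\chi(w,w')\le2\rho\beta^4\sum_{\substack{J\subseteq S_w\cap S_{w'}\\|J|\ge2}}\Delta_J. \tag{8}$$
The first claim follows from $\Delta_J\le1$.

Now let $(w,w')$ be good. The cells of $\omega$ remain independent after conditioning, and $\Delta_J$ is a product of one probability per cell. Distinct coordinates in $J$ use distinct vectors $t^s$. Since $J\subseteq S_w\cap S_{w'}$, the event $I_J=1$ says that these vectors are active under both $u$ and $u'$.

**The case $|J|=2$.** The two types coincide in at most $\delta r$ cells, where we bound the factor by $1$. In the other cells we apply Proposition 4. The inequality of arithmetic and geometric means, followed by (4), gives
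$$\Delta_J\le Q^{-5+5\delta}\prod_{i=1}^r\big(1+2q\operatorname{agr}(u_i,u_i')\big)\le Q^{-5+5\delta}(1+2h\log_2q)^r\le Q^{-5+6\delta}.$$

**The case $|J|\ge3$.** Choose three coordinates of $J$. Their types are pairwise distinct in at least $(1-3\delta)r$ cells. By part 2 of Proposition 3, three distinct types are all active in a marked cell with probability at most $\pi_1^3\le q^{-6}$. Since $\delta\le1/18$,
$$\Delta_J\le Q^{-6(1-3\delta)}\le Q^{-5}.$$

The sum in (8) has at most $2^h$ terms. Using (5), the bound $Q^{-5+6\delta}\le q^5k^{-5a+3\delta}$, and (3), we conclude that
$$\chi(w,w')\le2^{h+1}q^5\rho\,k^{-(2+4b-3a)+11\delta}\le\frac{2^{h+1}q^5}{\epsilon_0k^{\delta}}\cdot\frac1m .$$
This is at most $1/(4m)$ for large $k$. ∎

The next lemma shows that the remaining pairs contribute very little. This is where we use that a table covers at most a $1/q$ fraction of a key.

**Lemma 10.** *For independent uniform secrets $w,w'$ and large $k$,*
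$$\mathbb E\big[\chi(w,w')\,\mathbf 1\{(w,w')\text{ is not good}\}\big]\le4\rho B^{-h/4}.$$

*Proof.* The size of $S_w\cap S_{w'}$ is at most the number of $s$ with $e_s=e'_s$, which is $\mathrm{Binomial}(k,1/B)$. By (7),
$$\mathbb P(|S_w\cap S_{w'}|>h)\le(k/B)^h\le B^{-h/2},\qquad \mathbb E\,4^{|S_w\cap S_{w'}|}\le(1+3/B)^k\le2 .$$

The number $N\sum_i\operatorname{agr}(u_i,u_i')$ is $\mathrm{Binomial}(Nr,1/q)$. If $x$ is at least six times the mean of a binomial variable, then the variable is at least $x$ with probability at most $2^{-x}$ [15, Theorem 4.4]. We take $x=(Nr/q)\,h\log_2q$. The agreement condition therefore fails with probability at most
$$q^{-hNr/q}\le q^{-hHr}=B^{-h}.$$

So a pair is not good with probability at most $2B^{-h/2}$. The claim follows from the first part of Lemma 9 and the Cauchy–Schwarz inequality. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 6.* By Lemma 8, every secret gives an instance of Model 1 that satisfies (2). Let $w$ be a uniform secret.

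**A single query.** Fix $f:\mathbb R^d\to[0,1]$. Let $\theta_0:=\mathbb E_0f(X)$, $\theta_w:=\mathbb E_{D_w}f$, and $v:=\theta_0(1-\theta_0)$. The variance of $f(X)$ under $D_0$ is at most $v$, and
$$\theta_w-\theta_0=\mathbb E_0[(f(X)-\theta_0)(R_w-1)].$$
Let $\mathcal W$ be the set of secrets with $\theta_w-\theta_0>\sqrt{v/(2m)}$, and let $\gamma:=\mathbb P(w\in\mathcal W)$. If $v=0$, then $\mathcal W$ is empty. Otherwise, the Cauchy–Schwarz inequality and Lemmas 9 and 10 give
$$\frac{\gamma^2v}{2m}\le\Big(\mathbb E_w\big[\mathbf 1_{\mathcal W}(w)(\theta_w-\theta_0)\big]\Big)^2\le v\,\mathbb E_{w,w'}\big[\mathbf 1_{\mathcal W}(w)\mathbf 1_{\mathcal W}(w')\chi(w,w')\big]\le v\Big(\frac{\gamma^2}{4m}+4\rho B^{-h/4}\Big).$$
Thus, for large $k$,
$$\gamma^2\le16m\rho B^{-h/4}=\frac{16k^\alpha}{\epsilon_0}B^{-h/4}\le B^{2-h/4}.$$
The same argument applies to deviations in the other direction. So, outside a set of secrets of probability at most $2B^{1-h/8}$, the number $x:=|\theta_w-\theta_0|$ satisfies
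$$x^2\le\frac v{2m}\le\frac{\theta_w(1-\theta_w)+x}{2m}\le\frac{\max\{\theta_w(1-\theta_w),\,x\}}m .$$
In that case $\theta_0$ is a valid answer of $\mathrm{VSTAT}(m)$ for $D_w$.

**The whole algorithm.** Consider the oracle that answers $\theta_0$ whenever this is valid, and answers $\theta_w$ otherwise. Fix the random bits of the algorithm, and simulate it with the answer $\theta_0$ to every query. This produces at most $d^L\le B^{3L}$ queries and an output $\hat\mu_0$, none of which depends on $w$. By a union bound, the true run on $D_w$ differs from this simulation with probability at most
$$2B^{3L+1-h/8}\le2/B.$$

Let $\mathcal W'$ be the set of secrets with $\|\hat\mu_0-\mu_w\|_2\le C\sqrt\epsilon$. If $w,w'\in\mathcal W'$, then $\|\mu_w-\mu_{w'}\|_2\le2C\sqrt\epsilon<\|\mu_w\|_2$, so $S_w$ and $S_{w'}$ intersect. Therefore
$$\mathbb P(w\in\mathcal W')^2\le\mathbb P(S_w\cap S_{w'}\ne\emptyset)\le k/B\le1/k.$$

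Averaged over $w$ and the random bits, the algorithm succeeds with probability at most $2/B+k^{-1/2}$, which is at most $1/10$ for large $k$. Hence the same bound holds for some fixed secret. ∎

*Proof of Theorems 1 and 2.* We apply Theorem 6 with suitable exponents.

Let $0<\nu\le1$ and $\alpha<2+\nu/2$. Choose $a\in(0,\nu/2)$ with $\alpha<2+a$. Then choose $b<a$ so close to $a$ that the hypotheses of Theorem 6 hold, and let $\eta:=\nu-2a$. For $p=4$, the right-hand side of (2) is at most $(\epsilon_0/\epsilon)k^\nu$. Taking $\nu=1$ proves Theorem 1. Taking $\epsilon=\epsilon_0$ proves part 2 of Theorem 2, since answers that are valid for $\mathrm{VSTAT}(k^\alpha/\epsilon_0)$ are also valid for $\mathrm{VSTAT}(k^\alpha)$.

For part 1 of Theorem 2, note that $2+a(8/p-3)$ increases to $5p/(4p-4)$ as $a$ increases to $p/(4p-4)$. Choose a positive $a<p/(4p-4)$ with $\alpha<2+a(8/p-3)$. Then $2a-2a/p<1/2$. Choose $b<2a/p$ so close to $2a/p$ that the hypotheses of Theorem 6 hold, and let $\eta:=2a-pb$. At $\epsilon=\epsilon_0$, the right-hand side of (2) equals $1$ for this value of $p$. ∎

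## B Proofs in Section 4

In this section, we prove Proposition 5. Let
$$\mathcal X_k:=\{W\succeq0:\operatorname{tr}W=1,\ \|W\|_1\le k\}.$$
We use the algorithm of [1] in the following form.

**Fact 1** ([6, Fact 1.6 and Section 1.2]). *Let $\mu$ be $k$-sparse. Suppose that $x_1,\dots,x_m\in\mathbb R^d$ satisfy $\frac1m\sum_i(x_i-\mu)^\top W(x_i-\mu)\le\sigma^2$ for all $W\in\mathcal X_k$. Given these points after at most $m/100$ of them have been replaced arbitrarily, a polynomial-time algorithm returns $\hat\mu$ with $\|\hat\mu-\mu\|_2=O(\sigma)$.*

The hypothesis above implies the stability condition of [6, Definition 1.5]. Indeed, on every subset of at least $0.99m$ points, the same average is at most $\sigma^2/0.99$. Taking $W=vv^\top$ for $k$-sparse unit vectors $v$ and applying the Cauchy–Schwarz inequality then bounds the error of the subset mean.

*Proof of Proposition 5.* Let
$$\ell:=\lfloor1/(200\epsilon)\rfloor,\qquad \kappa':=3+\kappa/\ell,\qquad R:=\sqrt{\kappa'k}.$$
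Let $m$ be a sufficiently large constant multiple of $\kappa'k^2\log d$, and let $n:=m\ell$. Split the samples into $m$ groups of size $\ell$, and replace each group by its sum divided by $\sqrt\ell$. At most $m/100$ of the new points are corrupted.

Before corruption, the new points are independent copies of $\mu'+y$, where $\mu':=\sqrt\ell\,\mu$, $\mathbb Ey=0$, and $\mathbb Eyy^\top=\Sigma$. For $j\ne j'$,
$$\mathbb Ey_j^2y_{j'}^2\le\kappa/\ell+\Sigma_{jj}\Sigma_{j'j'}+2\Sigma_{jj'}^2\le\kappa'.$$

**Clipping.** By Chebyshev's inequality, $\mathbb P(|y_j|\le2)\ge3/4$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the coordinatewise median of the corrupted points is within $2$ of $\mu'$ in every coordinate. We clip each coordinate of each point to within $R+2$ of this median.

Define
$$\bar y_j:=y_j\mathbf 1\{|y_j|\le R\},\qquad z_j:=R\,\mathbf 1\{|y_j|>R\}.$$
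A clean point becomes $\mu'+\bar y+e$ after clipping, where $|e_j|\le(R+4)\mathbf 1\{|y_j|>R\}\le4z_j$.

**Population moments.** Consider the second-moment matrices of $y-\bar y$ and of $z$. Their diagonal entries are at most $1$. Their off-diagonal entries are at most $\mathbb Ey_j^2y_{j'}^2/R^2\le1/k$ in absolute value. Hence, for $W\in\mathcal X_k$,
$$\mathbb E\,\bar y^\top W\bar y\le2\,\mathbb E\,y^\top Wy+2\,\mathbb E(y-\bar y)^\top W(y-\bar y)\le2+4=6 .$$

**Sample moments.** The products $\bar y_j\bar y_{j'}$ and $z_jz_{j'}$ are bounded in absolute value by $R^2$. Their variances are at most $\kappa'$ if $j\ne j'$, and at most $R^2$ if $j=j'$. By Bernstein's inequality and a union bound, with probability at least $0.99$ all their sample averages are within $1/k$ of their means for $j\ne j'$, and within $1$ for $j=j'$.

On these events, for every $W\in\mathcal X_k$, the sample average of $\bar y^\top W\bar y$ is at most $8$. The sample average of $e^\top We\le16\sum_{j,j'}|W_{jj'}|z_jz_{j'}$ is at most $64$. So the clipped clean points satisfy the hypothesis of Fact 1 around $\mu'$, with $\sigma^2=2\cdot8+2\cdot64=144$. Dividing the resulting estimate by $\sqrt\ell$ gives error $O(1/\sqrt\ell)=O(\sqrt\epsilon)$. ∎
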